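# Switching Investments Among Many Assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koolen and de Rooij showed how to trade between two assets so that the overhead against any switching schedule depends on the sizes of the price movements and not on their duration. We prove such a guarantee for any number $K$ of assets and for every prior $\pi$ that they allow. A block in which the scheduled asset leads the market's average logprice by $d\ge\ln K$ costs $\ln K-\ln\pi(d-\ln K)+\ln(1+\pi(0))$. A lower bound shows that for wide priors this is optimal up to a vanishing additive term, for each $K\ge2$. For two assets our result strictly improves their theorem for every prior, and removes its constant cost per switch. The strategy needs a near-linear number of operations, also for heavy-tailed priors.

## 1 Introduction

*Investor* has one unit of capital, which he redistributes each day over $K\ge2$ assets, without borrowing or selling short. *Nature* sets the logprices $\Lambda_1(t),\dots,\Lambda_K(t)$ and ends the game on a day $T$ that she does not announce. The *payoff* $S*\Lambda$ of a strategy $S$ is the logarithm of its final capital. We write $f|_s^t$ for $f(t)-f(s)$.

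Koolen and de Rooij [9] treat the case of cash and one asset with logprice $\Lambda$. Their strategy is built from a density $\pi$ on $[0,\infty)$, with $\ell:=-\ln\pi$. Let $z_0,\dots,z_m$ be the extrema of any regularisation of $\Lambda$. These are values of $\Lambda$ on days $0=t_0<\dots<t_m=T$ whose increments alternate in sign. With $\Delta_i:=|z_i-z_{i-1}|$, their main result (Theorem 5) is

$$\pi*\Lambda\ \ge\ \sum_i(z_i-z_{i-1})_+-\sum_i\ell(\Delta_i)-(m-1)c_\pi-\ln2-2\epsilon_\pi,\tag{1}$$

where $\epsilon_\pi$ solves $\pi(2\epsilon)=1/(e^\epsilon-1)$ and $c_\pi=-\ln(1-e^{-\epsilon_\pi})$. Neither $T$ nor the behaviour of $\Lambda$ between the days $t_i$ enters the bound.

Their construction describes a switch by the price level at which it happens. With two assets, that level determines all relative prices. With three it does not, and the asset to be bought next may be anywhere when the level is first reached. We therefore use a different strategy, $\Omega_\pi$, which runs on a clock driven by its own trading.

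A *schedule* consists of days $0=t_0<\dots<t_m=T$ and an asset $k_i$ to hold during each block $(t_{i-1},t_i]$. Define the *index* $I:=\frac1K\sum_k\Lambda_k$ and the *lead* $d_i:=(\Lambda_{k_i}-I)|_{t_{i-1}}^{t_i}$. In the situation of (1), $d_i=\Delta_i/2$. We prove that for all plays and all schedules

$$\Omega_\pi*\Lambda\ \ge\ \sum_i\Lambda_{k_i}\big|_{t_{i-1}}^{t_i}-\sum_i\Big(\ln K+\ell\big((d_i-\ln K)_+\big)+\ln\big(1+\pi(0)\big)\Big).\tag{2}$$

With the fat-tailed prior of [9], a large lead $d$ costs at most $\ln K+\ln d+2\ln\ln d+O(1)$.

For $K=2$, a sharper form of (2) turns each prior $\pi$ in (1) into a prior $\tilde\pi$ with

$$\Omega_{\tilde\pi}*\Lambda\ \ge\ \sum_i(z_i-z_{i-1})_+-\sum_i\ell(\Delta_i)-2\eta_\pi.\tag{3}$$

Here $\eta_\pi<\epsilon_\pi$, and $\eta_\pi=0$ whenever $e^{x/2}\pi(x)$ is nondecreasing. Finally, we show that no strategy can do appreciably better than (2).

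*Example 1.* Fix $K\ge3$ and consider a schedule with one lead of size $e^n$ and $n$ leads of size $n/2$. Overhead bounds that grow with $T$ become useless when the play is slowed down. The projection method discussed below has overhead bound $\alpha\sum_id_i+m\ln(K/\alpha)$. Even for the best $\alpha$ this is at least $n^2-O(n\ln n)$, which for large $n$ exceeds everything the smaller blocks earn. The overhead in (2) with the fat-tailed prior is $O(n\ln n)$. ◊

**Applications and Related Work.** The closest result is (1). We know of no earlier counterpart for $K\ge3$ with a non-exponential prior.

*Trading.* One-way trading [3] and the insurance of evidence [2] sell a position gradually according to a plan. Koolen and Vovk [11] characterise the guarantees available for one upcrossing of one security. We borrow the idea of a plan of sales from this line of work. Fung [4] treats repeated trades under restrictions on the prices. Singer [15] competes with switching among many assets, and Kozat and Singer [12] with rebalancing on days chosen in hindsight. Both pay an overhead that grows with $T$. Theorem 3 covers switching, and also rebalancing to a fixed portfolio, with no dependence on $T$.

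*Prediction with Expert Advice.* For an $\eta$-mixable loss [16], let $\Lambda_k$ be $-\eta$ times the cumulative loss of expert $k$. Then (2) is a tracking bound, and for logarithmic loss it is a bound on code length. Fixed Share [6] and its descendants [5, 10] pay for the time between switches. Variable Share [6] needs bounded losses.

Herbster and Warmuth [7] keep all weights above a floor $\alpha/K$ by projection. Their argument, applied to comparators that respect the floor, gives the time-free bound quoted in Example 1. That bound corresponds to an exponential prior, with one scale for all blocks. Floors formed as maxima over past rounds appear in [1, 13]. We also use floors. Our additions are the clock, which lets each block have its own scale, and its analysis.

**Outline.** Section 2 defines the strategy. Section 3 proves (2), (3) and the lower bound. Section 4 gives the implementation.

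## 2 Setting

### 2.1 Nature's Play $\Lambda$

As in the setting of interest in [9], time is discrete. A play consists of arbitrary functions $\Lambda_k:\{0,\dots,T\}\to\mathbb R$, and the prices are $p_k(t):=e^{\Lambda_k(t)}$.

We allow any strictly positive probability vector $q$ on the assets, and define the index and the leads using $I:=\sum_kq_k\Lambda_k$. The *gap* of a block $(s,t]$ is

$$x(s,t):=\ln\sum_kq_k\exp\big(\Lambda_k|_s^t\big)-I|_s^t .$$

It is the amount by which buying $q$ on day $s$ and holding it beats the index. If asset $k$ has lead $d$ in the block, then $x(s,t)\ge d+\ln q_k$.

### 2.2 Priors and Envelopes

**Requirements on $\pi$.** Following [9], a *prior* is a log-convex probability density $\pi$ on $[0,\infty)$ such that $e^x\pi(x)$ is nondecreasing. By [9, Lemma 1], a prior is positive and decreasing, and

$$a:=\pi(0)\le1 .$$

Thus $\ell$ is nonnegative, increasing, concave and 1-Lipschitz. We write $\ell'$ for its right derivative.

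An *envelope at $L$* is a function on $[L,\infty)$ that is the maximum of finitely many terms $h\mapsto C\pi(h-L')$ with $C>0$ and $L'\le L$. By restriction, it is also an envelope at every later level.

**Lemma 1.** *Let $f$ be an envelope at $L$. Then*

1. *$\ln f$ is nonincreasing and 1-Lipschitz;*
2. *$u\mapsto\ln\big(f(L+u)/\pi(u)\big)$ is bounded and nondecreasing;*
3. *$\displaystyle\int_0^\infty\pi(u)\ln\frac{f(L+y+u)}{f(L+u)}\,du\ge-ay$ for all $y\ge0$.*

*Proof.* The first two claims hold for each term, because $\ell$ is increasing, 1-Lipschitz and concave. Both are preserved by finite maxima. By the second claim, the logarithm in the third is at least $\ell(u)-\ell(u+y)\ge-y\ell'(u)$. Finally, $\int\pi\ell'=-\int\pi'=a$. □

### 2.3 Investor's Strategy $\Omega_\pi$

At the end of day $t$, Investor has a *clock* reading $L_t$ and, for each asset $k$, a *book* $b_k^t$, which is an envelope at $L_t$. He owns $\int_{L_t}^\infty b_k^t(h)\,dh$ shares of asset $k$. Of these, $b_k^t(h)\,dh$ are to be sold when the clock passes $h$. Initially

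$$L_0:=0,\qquad b_k^0(h):=q_k\pi(h)/p_k(0),$$

which costs one unit.

On day $t\ge1$, let $W_t$ be the value of his shares at the new prices. He advances the clock and uses the proceeds to raise all books to a common floor. For a candidate reading $L\ge L_{t-1}$, define

$$B(L):=\sum_kp_k(t)\,b_k^{t-1}(L),\qquad R(L):=\frac{B(L)}{1+a}.$$

The candidate books are

$$h\mapsto\max\Big\{b_k^{t-1}(h),\ \frac{q_kR(L)\,\pi(h-L)}{p_k(t)}\Big\}\qquad(h\ge L).\tag{4}$$

Let $V(L)$ be their total value at the prices of day $t$. Investor takes $L_t$ to be the least solution of $V(L)=W_t$, and adopts the corresponding books as $b_k^t$. The strategy is therefore self-financing.

Put $B_t:=B(L_t)$, $R_t:=R(L_t)$ and

$$\rho_{k,t}(u):=\frac{p_k(t)\,b_k^{t-1}(L_t+u)}{q_kR_t\,\pi(u)},\qquad c_{k,t}:=\int_0^\infty\pi(u)\big(1-\rho_{k,t}(u)\big)_+\,du .$$

The amount spent on asset $k$ on day $t$ is $q_kR_tc_{k,t}$. By Lemma 1(2), $\rho_{k,t}$ is nondecreasing.

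**Lemma 2 (Clock).** *The reading $L_t$ exists and lies in $[L_{t-1},L_{t-1}+1]$. It satisfies*

$$(1+a)(L_t-L_{t-1})\le\sum_kq_kc_{k,t}.$$

*Proof.* The difference $V(L)-W_t$ equals purchases minus sales. Purchases cost between $0$ and $R(L)$. Since $B$ is nonincreasing, sales bring in

$$\int_{L_{t-1}}^LB(h)\,dh\ \ge\ (1+a)R(L)(L-L_{t-1}).$$

Hence $V(L_{t-1})\ge W_t>V(L_{t-1}+1)$. Substituting $h=L+u$ in (4) and using Lemma 1(1) shows that $\ln V$ is nonincreasing and 1-Lipschitz. So a least solution exists. At that solution the sales equal $R_t\sum_kq_kc_{k,t}$, and we divide by $R_t$. □

## 3 Payoff Bound

We track the *reserve*

$$E_0:=1,\qquad E_t:=R_t\max\big\{1,\ \min_k\rho_{k,t}(0)\big\}.$$

By (4) and the monotonicity of $\rho_{k,t}$,

$$p_k(t)\,b_k^t(L_t+u)\ \ge\ q_kE_t\,\pi(u)\qquad\text{for all }k\text{ and all }u\ge0.\tag{5}$$

This also holds for $t=0$. Integrating and summing shows that Investor's capital is at least $E_t$.

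In Sections 3.1 and 3.2 we fix days $s<t$ and put $\delta:=L_t-L_s$. We bound the growth of the reserve twice: the first bound is useful for small $\delta$ and the second for large $\delta$. Section 3.3 combines them. Section 3.4 treats two assets, and Section 3.5 proves the lower bound.

### 3.1 When the Clock Is Slow

If the clock moves little, much of what was owned on day $s$ is still in the books.

**Theorem 1 (Slow Clock).** $\ \ln(E_t/E_s)\ge I|_s^t+x(s,t)-\ell(\delta)-\ln(1+a)$.

*Proof.* An entry of a book never decreases before it is sold. So (5) gives

$$b_k^{t-1}(L_t)\ge b_k^s(L_t)\ge q_kE_s\pi(\delta)/p_k(s).$$

Multiply by $p_k(t)$, sum over $k$, and use $E_t\ge B_t/(1+a)$. □

### 3.2 When the Clock Is Fast

The clock advances only to pay for purchases. We show that whenever it runs far, these purchases raise the reserve relative to the index. Define

$$\gamma:=\big(\min_kq_k\big)\big(\ln(2+1/a)-1\big),$$

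which is positive because $a\le1$.

**Theorem 2 (Fast Clock).** $\ \ln(E_t/E_s)\ge I|_s^t+\delta+\gamma-\ell(\delta)-\ln(1+a)$.

*Proof.* Let $\kappa:=1+1/a$ and $v_k:=p_k(t)b_k^{t-1}(L_t)/(q_kB_t)$. Then $\sum_kq_kv_k=1$ and $\rho_{k,t}(0)=\kappa v_k$.

Fix an asset $k$. To discard the history before day $s$, define the envelopes

$$f_s(h):=\frac{E_s\pi(h-L_s)}{p_k(s)},\qquad f_r(h):=\max\Big\{f_{r-1}(h),\ \frac{R_r\pi(h-L_r)}{p_k(r)}\Big\}\quad(s<r<t).$$

By (4), (5) and induction, $q_kf_r\le b_k^r$. Consider the potential

$$\Phi(f,L):=\int_0^\infty\pi(u)\ln\frac{f(L+u)}{\pi(u)}\,du,$$

which is finite by Lemma 1(2). Its initial value is

$$\Phi(f_s,L_s)=\ln E_s-\Lambda_k(s).\tag{6}$$

By Lemma 1(3), advancing the clock lowers it at rate at most $a$:

$$\Phi(f_{r-1},L_r)\ge\Phi(f_{r-1},L_{r-1})-a(L_r-L_{r-1})\qquad(s<r\le t).\tag{7}$$

Purchases raise it. Indeed, since $q_kf_{r-1}\le b_k^{r-1}$, the ratio $f_r/f_{r-1}$ at $L_r+u$ is at least $\max\{1,1/\rho_{k,r}(u)\}$. The logarithm of this is at least $(1-\rho_{k,r}(u))_+$. Therefore

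$$\Phi(f_r,L_r)\ge\Phi(f_{r-1},L_r)+c_{k,r}\qquad(s<r<t).\tag{8}$$

To bound the final value, take any term $C\pi(h-L_r)$ of $f_{t-1}$. Since $0\le L_t-L_r\le\delta$, we have $C\le f_{t-1}(L_t)/\pi(\delta)$ and $\pi(L_t+u-L_r)\le\pi(u)$. Hence

$$\Phi(f_{t-1},L_t)\le\ln f_{t-1}(L_t)+\ell(\delta)\le\ln(v_kB_t)-\Lambda_k(t)+\ell(\delta).\tag{9}$$

For the last day, monotonicity of $\rho_{k,t}$ gives $c_{k,t}\le(1-\kappa v_k)_+$. Together with (6)–(9), this yields

$$\sum_{s<r\le t}c_{k,r}\le\ln\frac{B_t}{E_s}-\Lambda_k|_s^t+\ell(\delta)+a\delta+\ln v_k+(1-\kappa v_k)_+ .$$

Now average over $k$ with weights $q_k$. By Lemma 2, the left side becomes at least $(1+a)\delta$. Using $\sum_kq_k(v_k-1)=0$, we obtain

$$\ln\frac{B_t}{E_s}\ge I|_s^t+\delta-\ell(\delta)+\sum_kq_k\chi(v_k),\qquad\chi(v):=v-1-\ln v-(1-\kappa v)_+ .$$

Let $j$ minimise $v_j$, so that $\ln E_t=\ln B_t-\ln(1+a)+(\ln\kappa v_j)_+$. It remains to show that

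$$\sum_kq_k\chi(v_k)+(\ln\kappa v_j)_+\ge\gamma.\tag{10}$$

If $\kappa v\le1$, the inequality $y-\ln y\ge1$ at $y=(1+\kappa)v$ gives

$$\chi(v)=(1+\kappa)v-2-\ln v\ge\ln(1+\kappa)-1>0.$$

If $\kappa v>1$, then $\chi(v)=v-1-\ln v\ge0$, and

$$\chi(v)+\ln\kappa v=v-1+\ln\kappa\ge1/\kappa-1+\ln\kappa\ge\ln(1+\kappa)-1 .$$

So all terms on the left of (10) are nonnegative, and those involving $j$ sum to at least $q_j(\ln(1+\kappa)-1)\ge\gamma$. □

### 3.3 Combining the Two Bounds

For real $x$, define

$$G(x):=\gamma+(x-\gamma)_+-\ell\big((x-\gamma)_+\big)-\ln(1+a).$$

Because $\ell$ is increasing and 1-Lipschitz, $G$ is nondecreasing and $G(x)\ge x-\ell(x_+)-\ln(1+a)$.

**Theorem 3 (Payoff Bound).** *For every prior $\pi$, every play, and all days $0=t_0<\dots<t_m=T$,*

$$\Omega_\pi*\Lambda\ \ge\ I|_0^T+\sum_{i=1}^mG\big(x(t_{i-1},t_i)\big).$$

*In particular, for every schedule,*

$$\Omega_\pi*\Lambda\ \ge\ \sum_i\Lambda_{k_i}\big|_{t_{i-1}}^{t_i}-\sum_i\Big(\ln\frac1{q_{k_i}}+\ell\big((d_i+\ln q_{k_i})_+\big)+\ln(1+a)\Big).$$

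*Proof.* Consider a block $(s,t]$ with gap $x$, and put $y:=(x-\gamma)_+$. If $\delta<y$, then $x=\gamma+y$ and $\ell(\delta)\le\ell(y)$, and we use Theorem 1. If $\delta\ge y$, then $\delta-\ell(\delta)\ge y-\ell(y)$, and we use Theorem 2. In both cases

$$\ln(E_t/E_s)\ge I|_s^t+G(x).$$

Sum over the blocks, and recall that $E_0=1$ and that the final capital is at least $E_T$. The second claim follows from $x(t_{i-1},t_i)\ge d_i+\ln q_{k_i}$ and the two properties of $G$. □

Uniform $q$ gives (2).

### 3.4 Two Assets

Let the assets have logprices $0$ and $\Lambda$, and let $q=(\frac12,\frac12)$. A block in which $\Lambda$ moves by $\pm\Delta$ then has gap at least $\Delta/2-\ln2$. We first absorb the term $\ln(1+a)$ by shifting the prior.

**Lemma 3.** *Let $\sigma$ be a prior such that $e^{x/2}\sigma(x)$ is nondecreasing. There is a prior $\tilde\pi$ whose function $G$ satisfies $G(\Delta/2-\ln2)\ge\Delta/2+\ln\sigma(\Delta)$ for all $\Delta\ge0$.*

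*Proof.* By continuity there is a $\theta>0$ with $F:=\int_0^\theta\sigma=2\sigma(\theta)$. Set

$$\tilde\pi(y):=\frac{2\sigma(\theta+2y)}{1-F}.$$

This is a prior, with $1+a=1/(1-F)$ and $2\gamma=\ln(1+1/F)-1$. We claim that

$$\xi:=\gamma+\ln2-\theta/2\ \ge\ 0 .$$

Let $w/2$ be the right derivative of $-\ln\sigma$ at $\theta$, so that $0<w\le1$. By log-convexity, $\sigma(x)\ge\frac F2e^{-w(x-\theta)/2}$ for all $x\ge0$. Integrating this over $[0,\theta]$ and over $[\theta,\infty)$ gives, respectively,

$$\theta\le\frac2w\ln(1+w)\qquad\text{and}\qquad\frac1F\ge1+\frac1w .$$

It therefore suffices to show that $\frac2w\ln(1+w)\le\ln(2+1/w)+\ln4-1$. The left side equals $2\int_0^1(1+wu)^{-1}du$, which is convex in $w$. It lies below its chord over $[0,1]$, and hence below $2-0.6w$. The right side is also convex, so it lies above its tangent at $w=2/3$. That tangent is $\ln14-\frac47-\frac9{14}w\ge2.06-0.65w$. Since $w\le1$, the claim follows.

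Now let $x=\Delta/2-\ln2$ and $\Delta':=\theta+2(x-\gamma)_+$. Then $\Delta'\ge\Delta-2\xi$, and by the definition of $G$,

$$G(x)=\xi+\Delta'/2+\ln\sigma(\Delta').$$

The function $u\mapsto u/2+\ln\sigma(u)$ has slope in $[0,\frac12]$. Its value at $\Delta'$ is thus at least its value at $\Delta$ minus $\xi$. □

**Theorem 4 (Two Assets).** *Let $\pi$ be any prior for which $\epsilon_\pi$ in (1) exists, and put*

$$\eta_\pi:=\sup_{\Delta\ge0}\big(\ell(\Delta)-\ell(0)-\Delta/2\big).$$

*Then $0\le\eta_\pi<\epsilon_\pi$, and there is a prior $\tilde\pi$ such that (3) holds for all plays and regularisations.*

*Proof.* Let $g(\Delta):=\Delta/2-\ell(\Delta)$. Then

$$\sum_i(z_i-z_{i-1})_+-\sum_i\ell(\Delta_i)=I|_0^T+\sum_ig(\Delta_i).$$

The function $g$ is convex, and $g(0)\le0<g(2\epsilon_\pi)$. So it has a least minimiser $\Delta^*\le2\epsilon_\pi$, and

$$\eta_\pi=g(0)-g(\Delta^*)\le\ell(2\epsilon_\pi)<\epsilon_\pi .$$

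The function $\hat g(\Delta):=g(\max\{\Delta,\Delta^*\})$ is convex, nondecreasing and at most $g$. Hence $e^{\hat g(\Delta)-\Delta/2}$ has integral at most one, and its normalisation $\sigma$ meets the hypothesis of Lemma 3. Take $\tilde\pi$ from that lemma. By Theorem 3, every division of the play into blocks, with absolute logprice changes $\Delta'_j$, satisfies

$$\Omega_{\tilde\pi}*\Lambda\ge I|_0^T+\sum_j\hat g(\Delta'_j).$$

We need a division with $\sum_j\hat g(\Delta_j')\ge\sum_ig(\Delta_i)-2\eta_\pi$.

Call a block *small* if its size is below $\Delta^*$. We prune small blocks as in [9, Lemma 3]. Suppose that a small block of size $c$ has two neighbours, of sizes $l,r\ge c$. Merge the three into one block of size $l+r-c$. This preserves alternation, and by concavity of $\ell$ it changes $\sum g$ by

$$\ell(l)+\ell(r)-\ell(l+r-c)+\ell(c)-c\ \ge\ 2\ell(c)-c=-2g(c)\ge0 .$$

Repeat while possible. Afterwards, no run of small blocks lies between two blocks that are not small, since its smallest member could be pruned. At most two runs of small blocks remain, one at each end.

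Fuse each remaining run into a single block. The run contributed at most $g(0)$ to $\sum g$, and the fused block contributes at least $g(\Delta^*)=g(0)-\eta_\pi$ to $\sum\hat g$. On all other blocks, $\hat g=g$. □

Thus (3) exceeds (1) by $(m-1)c_\pi+\ln2+2(\epsilon_\pi-\eta_\pi)$. Table 1 lists the constants for the three priors tabulated in [9].

Table 1: Overhead beyond $\sum_i\ell(\Delta_i)$.

| | Fat tail | Pareto | Exponential |
|---|---|---|---|
| Bound (1) | $8.90+0.017(m-1)$ | $7.81+0.029(m-1)$ | $7.49+0.034(m-1)$ |
| Bound (3) | $0.57$ | $0.15$ | $0$ |

### 3.5 Optimality

Let $q$ be uniform. Call a nondecreasing function $\varphi:[0,\infty)\to\mathbb R$ *attainable for $K$ assets* if there are a strategy $S$ and a constant $C$ such that, for all plays and schedules,

$$S*\Lambda\ge\sum_i\Lambda_{k_i}\big|_{t_{i-1}}^{t_i}-\sum_i\Big(\ln K+\varphi\big((d_i-\ln K)_+\big)\Big)-C .$$

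By (2), $\ell+\ln(1+a)$ is attainable for all $K$, with $C=0$. The converse uses the summation argument behind Kraft's inequality [8] and Shtarkov's bound [14].

**Theorem 5 (Kraft Inequality).** *If $\varphi$ is attainable for $K\ge2$ assets, then for all $\varepsilon>0$ and $c\ge0$,*

$$\int_0^\infty e^{-2\varepsilon u-\varphi(u+c')}\,du\le1+e^{-c},\qquad\text{where }c':=c+\frac{\ln(1+1/\varepsilon)}K .$$

*Proof.* Fix a small $\tau>0$ and put

$$J:=Ke^c,\qquad A:=\frac{1-e^{-\varepsilon\tau}}{K-1},\qquad D:=\frac{1-e^{-(1+\varepsilon)\tau}}{J+K-2}.$$

One asset, initially the first, is the *leader*. Each day Nature makes one of $K$ moves.

- In a *climb*, the leader's price is multiplied by $e^{-\varepsilon\tau}$ and all other prices by $e^{-(1+\varepsilon)\tau}$.
- In a *handover* to a non-leader $k$, the leader's price is multiplied by $A$, the price of $k$ by $JD$, and the remaining prices by $D$. Then $k$ becomes the leader.

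For each asset, the multipliers of the $K$ moves sum to one. So Investor's capitals after the $K$ moves sum to his current capital. Consequently, his final capitals sum to at most one over any prefix-free set of plays.

Take the set of plays that begin with a handover and end at the $(m+1)$st handover. On each of them, use the schedule that buys every new leader just before its handover. A block consisting of a handover and $n$ climbs multiplies the schedule's capital by $JDe^{-\varepsilon n\tau}$. Its lead is $d_\tau+n\tau'$, where

$$\tau':=\frac{K-1}K\tau,\qquad d_\tau:=\frac{K-2}K\ln J+\frac1K\ln\frac{JD}A .$$

As $\tau\to0$, the ratio $JD/A$ tends to a limit below $K(1+1/\varepsilon)$. So $d_\tau\le\ln K+c'$ for small $\tau$.

Summing the guaranteed capitals over our set of plays now gives $1\ge C'Z_\tau^m$. Here $C'>0$ accounts for $C$ and the last block and does not depend on $m$, and

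$$Z_\tau:=\frac{K-1}KJD\sum_{n\ge0}e^{-\varepsilon n\tau-\varphi(c'+n\tau')}\ \ge\ \frac{JD}\tau\int_0^\infty e^{-2\varepsilon u-\varphi(u+c')}\,du .$$

The last step uses $\tau\le2\tau'$ and the monotonicity of the integrand. Since $m$ is arbitrary, $Z_\tau\le1$. Finally, as $\tau\to0$,

$$\frac{JD}\tau\to\frac{(1+\varepsilon)J}{J+K-2}\ge\frac1{1+e^{-c}}.\qquad\square$$

**Corollary 1.**

1. *Fix $K\ge2$ and a prior $\pi$. For $\lambda\ge1$ let $\pi_\lambda(x):=\pi(x/\lambda)/\lambda$ and $\ell_\lambda:=-\ln\pi_\lambda$. Then $\Omega_{\pi_\lambda}$ attains $\ell_\lambda+1/\lambda$. For each $\zeta>0$ and all large $\lambda$, no strategy attains $\ell_\lambda-\zeta$.*
2. *Let $\varphi$ be concave, 1-Lipschitz and attainable for infinitely many $K$. Then some $\Omega_\pi$ attains $\varphi+\zeta$ for all $K$, where $\zeta\le\ln4$. If $\varphi(0)\ge0$, then also $\zeta\le(\varphi(0)+2)e^{-\varphi(0)}$.*

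*Proof.* For the first claim, attainability is (2). If $\ell_\lambda-\zeta$ were attainable, apply Theorem 5 with $\varepsilon=\lambda^{-2}$ and $c=\ln\lambda$. As $\lambda\to\infty$, the left side tends to $e^\zeta$ and the right side to $1$, a contradiction.

For the second claim, let $K\to\infty$ and then $\varepsilon\to0$ in Theorem 5. Monotone convergence gives

$$\int_c^\infty e^{-\varphi}\le1+e^{-c}\qquad(c\ge0).$$

In particular $Z:=\int_0^\infty e^{-\varphi}\le2$, and $\pi:=e^{-\varphi}/Z$ is a prior. By (2), $\Omega_\pi$ attains $\varphi+\zeta$ with

$$e^\zeta=Z(1+a)=Z+e^{-\varphi(0)}.$$

This is at most $4$. If $c:=\varphi(0)\ge0$, splitting the integral at $c$ gives $Z\le1+(c+1)e^{-c}$, and so $\zeta\le(c+2)e^{-c}$. □

## 4 Implementation

We count as one operation an arithmetic step, an evaluation of $\pi$ or of its distribution function, or the computation of the crossing point of two terms $C\pi(h-L')$. For Pareto and exponential priors all of these have closed forms. In general, a crossing point is the solution of one monotone scalar equation.

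By Lemma 1(2), the ratio of the old book to the new floor in (4) is nondecreasing in $h$. The floor therefore replaces the book on an initial interval, which may be empty or unbounded, and leaves the rest alone.

We store each book as a stack of *pieces* in an array, with the lowest levels on top. A piece records its interval, its term $C\pi(h-L')$, and the number of shares beyond its right endpoint. That number does not change while the piece survives. An update discards some top pieces, shortens at most one, and adds at most one.

To evaluate $V(L)$, first locate $L$ in each stack by binary search. This gives $B(L)$, and hence the floors. A second binary search in each stack finds the piece in which the floor crosses the book. The value of the candidate book then takes $O(1)$ further operations.

The equation $V(L)=W_t$ need not be solved exactly. Fix $0<\varepsilon<1$ and put $\varepsilon_t:=\varepsilon/(t(t+1))$. Since $\ln V$ is nonincreasing and 1-Lipschitz, bisection on $[L_{t-1},L_{t-1}+1]$ finds an $L_t$ with

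$$W_t\le V(L_t)\le e^{\varepsilon_t}W_t$$

in $O(\log(1/\varepsilon_t))$ evaluations. Investor now treats the books, and their value $W_t$, as notional, and invests his real capital in the same proportions. The inequality in Lemma 2 needs only that purchases are at least sales. So Theorems 1–4 remain valid for the books, and the real payoff is lower by at most $\sum_t\varepsilon_t\le\varepsilon$.

**Complexity Analysis.** After $t$ days each stack has at most $t+1$ pieces. Trading for $T$ days thus takes $O(KT\log T\log(T/\varepsilon))$ operations and $O(KT)$ space. The two-asset algorithm of [9] takes $O(T^2)$ time for general priors and $O(T)$ time for exponential ones.

## 5 Conclusion

Time-free switching guarantees are available for any number of assets, with each block charged according to its own lead over the index. For two assets, the resulting bound is strictly better than that of [9] for every prior. For wide priors the charge per block is optimal up to a vanishing term. Among concave 1-Lipschitz penalties that work for all $K$, it is always within $\ln4$ of optimal. We have not determined the exact best constant for a fixed $K$ and a fixed prior.

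## References

1. Bousquet, O., Warmuth, M.K.: Tracking a small set of experts by mixing past posteriors. JMLR 3, 363–396 (2002)
2. Dawid, A.P., de Rooij, S., Shafer, G., Shen, A., Vereshchagin, N., Vovk, V.: Insuring against loss of evidence in game-theoretic probability. arXiv:1005.1811
3. El-Yaniv, R., Fiat, A., Karp, R.M., Turpin, G.: Optimal search and one-way trading online algorithms. Algorithmica 30(1), 101–139 (2001)
4. Fung, S.P.Y.: Optimal online two-way trading with bounded number of transactions. arXiv:1706.05320
5. György, A., Linder, T., Lugosi, G.: Efficient tracking of large classes of experts. arXiv:1110.2755
6. Herbster, M., Warmuth, M.K.: Tracking the best expert. Machine Learning 32, 151–178 (1998)
7. Herbster, M., Warmuth, M.K.: Tracking the best linear predictor. JMLR 1, 281–309 (2001)
8. Kraft, L.G.: A device for quantizing, grouping, and coding amplitude-modulated pulses. Master's thesis, MIT (1949)
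9. Koolen, W.M., de Rooij, S.: Switching investments. In: Algorithmic Learning Theory (ALT 2010), pp. 239–254. Springer (2010)
10. Koolen, W.M., de Rooij, S.: Universal codes from switching strategies. arXiv:1311.6536
11. Koolen, W.M., Vovk, V.: Buy low, sell high. Theoretical Computer Science 558, 144–158 (2014)
12. Kozat, S.S., Singer, A.C.: Universal semiconstant rebalanced portfolios. Mathematical Finance 21(2), 293–311 (2011)
13. Robinson, J., Herbster, M.: Improved regret bounds for tracking experts with memory. arXiv:2106.13021
14. Shtarkov, Y.M.: Universal sequential coding of single messages. Problems of Information Transmission 23(3), 175–186 (1987)
15. Singer, Y.: Switching portfolios. arXiv:1301.7413
16. Vovk, V.: A game of prediction with expert advice. Journal of Computer and System Sciences 56, 153–173 (1998)
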